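# How Many Players Must Be Observed to Learn a Regularized Monotone Graphon Mean-Field Game?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many players must be observed to learn the Nash Equilibrium (NE) of a regularized monotone Graphon Mean-Field Game (GMFG). For Lipschitz graphons and rewards, Zhang et al. (2023) bound the KL error due to observing $N$ players by $\tilde O(N^{-1})$, and they leave lower bounds open. We study finite state and action spaces with known transitions. The learner sets the policies of the population for $T\gtrsim\log N$ rounds and sees the exact rewards of $N$ players.

First, we show that the minimax error for Lipschitz graphons and rewards is $\Theta(N^{-2})$. Second, we show that interaction between players allows faster rates. Let the unknown graphon be time-independent, bounded away from zero and $\nu$-Hölder, and let the unknown reward have smoothness $\kappa\in(1,2]$. Then the minimax error is
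$$\Theta\big(N^{-2\nu-j}+N^{-2\kappa}+(N+T)^{-2\nu}\big),$$
where $j=0$ in general, $j=1$ if rewards respond to the population, and $j=2$ if they are also crowd-averse. For $\nu=1$, $\kappa=2$ and $T\ge N^2$, the three rates are $N^{-2}$, $N^{-3}$ and $N^{-4}$. No deterministic learner beats $N^{-2\nu}$ in any of the three classes. The upper bounds hold in every finite environment, and the lower bounds hold with two states, two actions and horizon two.

## 1 Introduction

A GMFG describes a continuum of heterogeneous players who interact through a symmetric kernel, the graphon (Parise and Ozdaglar, 2019; Cui and Koeppl, 2021). A learner must produce a policy for all of these players, although it can monitor only finitely many. Zhang et al. (2023) address this problem for games that are monotone in the sense of Lasry and Lions (2007). They observe $N$ equally spaced players and give every other player the estimates of a nearby observed one. Their Theorem 5.9 charges $\tilde O(N^{-1})$ for this step.

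It is not known how far this term can be reduced. One might expect the answer to be the error of interpolating a Lipschitz function, which is $N^{-2}$ in a squared loss. We show that this is correct for the class of Lipschitz graphons and rewards as a whole. It is not correct once the reward is smoother and depends on what other players do. In that case, unobserved players can be studied through their effect on the observed ones. Since the graphon is symmetric, the effect of $\beta$ on $\alpha$ equals the effect of $\alpha$ on $\beta$.

There are two difficulties in using this symmetry. First, the learner never sees the graphon. It sees only the values of an unknown nonlinear reward, and it must predict this reward at aggregates that no observed player experiences. Second, a lower bound must allow the learner to run arbitrary adaptive experiments on the population while it keeps the game monotone.

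For the first difficulty, we recover the graphon's rows at the observed players, up to one common factor, from ratios of reward changes. We complete the graphon from these rows, using the fact that crowd aversion makes it positive semidefinite. We then predict the reward of an unobserved player by asking the whole population to imitate that player's neighborhood. For the second, we hide perturbations in interactions between pairs of unobserved players, which no experiment can reveal.

**Main Contributions.** We work with finite state and action spaces, known transitions, exact reward reports and $T\gtrsim\log N$ rounds.

- For Lipschitz graphons and rewards, the minimax error is $\Theta(N^{-2})$. The $N^{-1}$ term of Zhang et al. (2023) can therefore be squared, and it cannot be improved further in their class.
- For time-independent $\nu$-Hölder graphons bounded away from zero and rewards of smoothness $\kappa\in(1,2]$, we determine the joint minimax rate in $N$ and $T$ up to constants. Table 1 gives the case $\nu=1$. The faster rates require choosing the players at random.
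- For such graphons and crowd-averse Lipschitz rewards, the rate is $\Theta(N^{-2})$ for *every* $\nu>0$, provided that $T$ is a large enough polynomial in $N$. A rough graphon then costs rounds but not observed players.

**Table 1.** KL error for Lipschitz graphons. The first row shows only the term in $N$; that result also allows general state spaces and unknown transitions. The last three rows assume a time-independent graphon bounded away from zero.

| | Rewards | Observed players | Error |
|---|---|---|---|
| Zhang et al. (2023) | Lipschitz | Grid | $\tilde O(N^{-1})$ |
| This work | Lipschitz | Any | $\Theta(N^{-2})$ |
| This work | $\kappa=2$, crowd-averse | Deterministic | $\Theta(N^{-2})$ |
| This work | $\kappa=2$, responsive | Randomized | $\Theta(N^{-3}+(N+T)^{-2})$ |
| This work | $\kappa=2$, crowd-averse | Randomized | $\Theta(N^{-4}+(N+T)^{-2})$ |

## 2 Related Works

Later work on monotone games has mainly improved the dependence on the number of iterations. Dong et al. (2024) proved last-iterate rates for GMFGs in which every player receives feedback. Isobe et al. (2024) obtained geometric convergence for regularized mean-field games, and Guillou et al. (2026) analyzed Mirror-Prox with a known model. Our outer loop is a standard forward–backward iteration, and we claim no novelty for its geometric convergence.

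Closer to our question, Zhang et al. (2024) estimate unknown graphons from players at grid or random positions. They prove upper bounds under a contraction condition. Anand et al. (2026) subsample neighbors according to a given graphon in cooperative control, and Klopp and Noskov (2025) estimate a graphon game from an observed network. We know of no earlier matching bounds on the number of observed players. Lacker and Soret (2022) note that positive semidefinite graphons give monotone games for suitable bilinear couplings. Our Proposition 5.1 is a converse for nonlinear rewards.

Several of our tools come from numerical analysis. Gaining half an order by randomization goes back to Bakhvalov (1959), and to Heinrich and Mathé (1993) and Heinrich (1998) for integral equations. The extra half order for positive kernels parallels their faster eigenvalue decay (Reade, 1983; Cobos and Kühn, 1990). Our analysis of the Nyström method combines ridge leverage scores (Alaoui and Mahoney, 2015; Bach, 2017), the exchangeability argument of Mourtada and Rosasco (2022), and a recursion like that of Chen et al. (2022). Our interpolation step is a two-point form of volume sampling (Dereziński and Warmuth, 2017). Gaussian priors were used for lower bounds on adaptive linear measurements by Heinrich (1992).

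**Notation.** We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2[0,1]$ norm. For a kernel $W$, let $(Wf)(\alpha)=\int_0^1W(\alpha,\beta)f(\beta)\,d\beta$. The constants $c,C>0$ may change from line to line. They depend only on the environment and the class parameters defined below.

## 3 Preliminaries

### 3.1 Graphon Mean-Field Games

An *environment* $(\mathcal S,\mathcal A,H,P,\mu_1,\lambda)$ consists of finite state and action spaces, a horizon, transition kernels that do not depend on the population, an initial distribution, and a regularization parameter $\lambda>0$.

A *game* adds a symmetric graphon $W:[0,1]^2\to[0,1]$ and rewards $r_h:\mathcal S\times\mathcal A\times\mathcal Z\to[0,1]$, where $\mathcal Z=\{z\in\mathbb R_+^{\mathcal S}:\|z\|_1\le1\}$. If player $\beta$ has state distribution $\mu_h^\beta$, then player $\alpha$ faces the aggregate $z_h^\alpha=(W\mu_h)(\alpha)$. It collects $r_h(s_h,a_h,z_h^\alpha)-\lambda\log\pi_h^\alpha(a_h|s_h)$ at time $h$. An NE $\pi^*$ is a policy profile in which almost every player is optimal against the aggregates that the profile induces.

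Let $\mathcal X$ be the set of triples $(h,s,a)$ with $s$ reachable at time $h$. Let $\mathcal K\subset\mathbb R^{\mathcal X}$ be the polytope of occupancy measures, and let $\mu_h^\xi$ be the state marginal of $\xi\in\mathcal K$. Every $\xi$ is induced by a Markov policy, so we call a measurable map $\rho:[0,1]\to\mathcal K$ a *population*.

Define the degree $d(\alpha)=(W1)(\alpha)$ and $F(d,\xi)=\big(r_h(s,a,d\mu_h^\xi)\big)_{(h,s,a)\in\mathcal X}$. The *reward table* of player $\alpha$ is
$$u(\rho)(\alpha)=\big(r_h(s,a,z_h^\alpha)\big)_{(h,s,a)\in\mathcal X}=F\Big(d(\alpha),\frac{(W\rho)(\alpha)}{d(\alpha)}\Big).\tag{1}$$

As in Zhang et al. (2023), a game is *weakly monotone* if
$$\int_0^1\big\langle\varrho^\alpha-\tilde\varrho^\alpha,\ r_h(\cdot,\cdot,(W\mu)(\alpha))-r_h(\cdot,\cdot,(W\tilde\mu)(\alpha))\big\rangle\,d\alpha\le0$$
for all $h$ and all $\varrho,\tilde\varrho:[0,1]\to\Delta(\mathcal S\times\mathcal A)$ with state marginals $\mu,\tilde\mu$. This implies
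$$\langle u(\rho)-u(\tilde\rho),\rho-\tilde\rho\rangle\le0\quad\text{for all populations }\rho,\tilde\rho.\tag{2}$$

**Assumption 3.1.** Fix $\nu\in(0,1]$, $\kappa\in[1,2]$, $w\in(0,1]$ and $L\ge1$. The graphon satisfies $W\ge w$ and $|W(\alpha,\beta)-W(\alpha',\beta)|\le L|\alpha-\alpha'|^\nu$. Each $r_h(s,a,\cdot)$ is $L$-Lipschitz for $\|\cdot\|_1$. If $\kappa>1$, it also has a $(\kappa-1)$-Hölder gradient with constant $L$.

The case $\nu=\kappa=1$ is the regularity assumed by Zhang et al. (2023), apart from the bound $W\ge w$ and the use of one graphon at all times. Our upper bound for that case needs neither restriction.

To measure interaction, fix two known points $\xi_0,\xi_1\in\mathcal K$ and a constant $\gamma>0$. Put $\xi_t=(1-t)\xi_0+t\xi_1$ and $g_d(t)=F(d,\xi_t)$.

**Definition 3.2.** A game is *responsive* if $|g_d(t)-g_d(t')|\ge\gamma|t-t'|$ for all $d\in[w,1]$ and $t,t'\in[0,1]$. It is *crowd-averse* if it is responsive and $t\mapsto\langle g_d(t),\xi_1-\xi_0\rangle$ is strictly decreasing for every $d\in[w,1]$.

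Responsiveness says that a player notices when its neighbors move from $\xi_0$ to $\xi_1$. Crowd aversion says that this move makes $\xi_1$ less attractive relative to $\xi_0$. For example, a congestion reward $b_h(s,a)-c\,z(s)$, as in the Beach Bar problem, is crowd-averse for a suitable $\gamma$ whenever $\xi_0$ and $\xi_1$ have different state marginals.

Let $\mathcal G_0$ be the class of weakly monotone games satisfying Assumption 3.1. Let $\mathcal G_1$ and $\mathcal G_2$ be its responsive and crowd-averse subclasses, so that $\mathcal G_2\subset\mathcal G_1\subset\mathcal G_0$. Every such game has a unique NE by Lemma D.1.

### 3.2 Learning from Sampled Players

The learner knows the environment and the class, but it knows neither $r$ nor $W$. In each of $T$ rounds it assigns a population $\rho$ and reads the reports $u(\rho)(\alpha)$ of players of its choice. It may read from at most $N$ distinct players in total. All choices are measurable functions of earlier reports and private randomness. The learner then outputs a profile $\hat\pi$.

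We use the loss of Zhang et al. (2023),
$$D(\hat\pi)=\int_0^1\mathrm{KL}(\pi^{*,\alpha}\|\hat\pi^\alpha)\,d\alpha,\qquad \mathrm{KL}(\pi\|\pi')=\sum_{h=1}^H\mathbb E^{\pi}\,\mathrm{KL}\big(\pi_h(\cdot|s_h)\,\|\,\pi_h'(\cdot|s_h)\big).$$
The minimax error is $\mathfrak R_j(N,T)=\inf_{\text{learners}}\sup_{\mathcal G_j}\mathbb E\,D(\hat\pi)$.

**Remark 3.3.** A round corresponds to one iteration of Zhang et al. (2023), in which the sampled players generate $K$ episodes. These episodes can be simulated from the reports, so our lower bounds hold for every $K$.

Conversely, rewards are deterministic. An observed player who follows the uniform policy therefore reveals its whole table in $O(\log(NT))$ episodes with high probability. So when $P$ is known, a logarithmic $K$ suffices to supply the reports used in our upper bounds.

## 4 Lower Bounds for Regularized Monotone GMFGs

The *two-state environment* has $\mathcal S=\mathcal A=\{0,1\}$, $H=2$, initial state $0$, transition $s_2=a_1$, and any $\lambda>0$. For $i\in\{0,1\}$, the point $\xi_i$ moves to state $i$ and then acts uniformly.

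**Theorem 4.1.** Consider the two-state environment with $w\le1/4$ and $\gamma\le w/2$. Let $N,T\ge1$.

(a) For $j\in\{0,1,2\}$,
$$\mathfrak R_j(N,T)\ge c\big(N^{-2\nu-j}+N^{-2\kappa}+(N+T)^{-2\nu}\big).$$

(b) If a learner is deterministic, or if its set of observed players is deterministic and fixed in advance, then its worst-case error on $\mathcal G_2$ is at least $cN^{-2\nu}$.

The term $N^{-2\kappa}$ is already forced when the graphon is known. Each of the other bounds is already forced by a known affine reward.

For $\nu=\kappa=1$, the games in the proof satisfy the assumptions of Theorem 5.9 of Zhang et al. (2023), with the tabular function class and uniform behavior policies. Hence no algorithm improves their $N^{-1}$ term beyond $N^{-2}$. Part (b) shows that their grid cannot do better even for known affine congestion rewards. The last sentence of the theorem shows that reward smoothness beyond $\kappa=2$ does not help.

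## 5 Learning NE of Monotone GMFGs at the Minimax Rate

### 5.1 Crowd-Averse GMFGs

Our fastest rate rests on the following structural fact.

**Proposition 5.1.** For every game in $\mathcal G_2$, the graphon is a positive semidefinite kernel.

### 5.2 Algorithm for Monotone GMFGs with Sampled Players

For $v\in\mathbb R^{\mathcal X}$, let $\pi[v]$ be the optimal regularized policy for the reward table $v$, and let $\xi[v]$ be its occupancy measure. Define
$$\Psi(\xi)=\sum_{h,s,a}\xi_h(s,a)\log\frac{\xi_h(s,a)}{\mu_h^\xi(s)},\qquad \operatorname{prox}(y)=\arg\min_{\xi\in\mathcal K}\Big\{\eta\lambda\Psi(\xi)+\tfrac12|\xi-y|^2\Big\}.$$
The parameters are $\sigma=\lambda/H$, $\Lambda=L|\mathcal S||\mathcal A|$, $\eta=\sigma/\Lambda^2$ and $q=(1+\sigma^2/\Lambda^2)^{-1/2}<1$.

**Algorithm 1** (outer loop, with integers $1\le n\le m$).

1. Set $\rho_0\equiv\xi_0$ and $\tau=\lceil2\log n/\log(1/q)\rceil$.
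2. For $i=0,\dots,\tau$, put $n_i=\lceil nq^{(\tau-i)/4}\rceil$ and $m_i=\lceil mq^{(\tau-i)/4}\rceil$. Obtain $\hat u_i$ from Algorithm 2 with inputs $(\rho_i,n_i,m_i)$ and fresh randomness. Set $\rho_{i+1}(\alpha)=\operatorname{prox}(\rho_i(\alpha)+\eta\hat u_i(\alpha))$.
3. Output $\hat\pi^\alpha=\pi[\hat u_\tau(\alpha)]$.

Algorithm 2 estimates the reward tables of all players. It splits $[0,1]$ into $m$ equal cells $I_k$ with centers $c_k$. Write
$$d_k=d(c_k),\qquad e_k=d_k/d_1,\qquad V_{kl}=W(c_k,c_l)/d_1.$$
Both $e_k$ and $V_{kl}$ lie in $[w,1/w]$. Matrices of size $m\times m$ act by $(Vx)_k=\frac1m\sum_lV_{kl}x_l$.

Split $[m]$ into at most $n$ blocks, each of at most $\lceil m/n\rceil$ consecutive indices. Let $k^\circ$ be the first index in the block of $k$. Then
$$|V_{kl}-V_{k^\circ l}|\le\omega:=(L/w)\,n^{-\nu}\quad\text{for all }k,l.\tag{3}$$
Let the list $O$ consist of the first index of each block, followed by independent uniform indices $X_1,\dots,X_n$. From the rows of $V$ indexed by $O$, we estimate $Vx$ by
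$$(\widehat{Vx})_k=\frac1m\sum_lV_{l^\circ k}x_l+\frac1n\sum_{i=1}^n\big(V_{X_ik}-V_{X_i^\circ k}\big)x_{X_i}\qquad(j=1),\tag{4}$$
$$\widehat{Vx}=\hat Vx,\qquad\hat V_{kl}=V_{Ok}^\top(V_{OO}+\omega I)^{-1}V_{Ol}\qquad(j=2).\tag{5}$$

**Algorithm 2** (estimation of reward tables, with inputs $\rho,n,m$).

1. *Probe.* Observe the players $c_k$ with $k\in O$. For each $l\in[m]$, let a short interval around $c_l$ play $\xi_1$ while everyone else plays $\xi_0$. Recover the rows of $V$ indexed by $O$ to accuracy $m^{-6}/4$, as described in Appendix C.
2. *Complete.* Let $x_l=m\int_{I_l}\rho$. Using the recovered rows, let $\hat e_k$ be $(\widehat{V\mathbf 1})_k$ clipped to $[w,1/w]$. Let $\hat\xi_k$ be the Euclidean projection of $(\widehat{Vx})_k/\hat e_k$ onto $\mathcal K$.
3. *Group.* Split $[w,1/w]$ into $n$ equal intervals, and group the indices $k$ by the interval containing $\hat e_k$. In each nonempty group $B$, draw $Y$ uniformly. Then draw $Y'\in B$ with $\mathbb P(Y'=l\mid Y)\propto(\hat e_l-\hat e_Y)^2$.
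4. *Replay.* For each $k\in[m]$, let the whole population play $\hat\xi_k$. Let $y,y'$ be the reports of the two players $c_Y,c_{Y'}$ drawn from the group of $k$. On $I_k$, output
$$\hat u=y+\frac{\hat e_k-\hat e_Y}{\hat e_{Y'}-\hat e_Y}\,(y'-y).$$
If $\hat e$ is constant on the group, skip $Y'$ and output $y$.

### 5.3 Theoretical Analysis

**Proposition 5.2.** Let $j\in\{1,2\}$. For every game in $\mathcal G_j$ and every population $\rho$, Algorithm 2 satisfies
$$\mathbb E\|\hat u-u(\rho)\|^2\le C\big(n^{-2\nu-j}+n^{-2\kappa}+m^{-2\nu}\big).$$
It observes at most $4n$ players. It uses at most $2m+2$ rounds if $\kappa>1$, and at most $Cm^6$ rounds if $\kappa=1$.

**Theorem 5.3.** Consider any environment, and let $T\ge C\log(2N)$.

(a) A deterministic learner achieves $D(\hat\pi)\le CN^{-2\nu}$ on $\mathcal G_0$. This remains true without the bound $W\ge w$, and with a different graphon at each time.

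(b) If $j\in\{1,2\}$ and $\kappa>1$, then
$$\mathfrak R_j(N,T)\le C\big(N^{-2\nu-j}+N^{-2\kappa}+(N+T)^{-2\nu}\big).$$

(c) If $j\in\{1,2\}$, $\kappa=1$ and $T\ge CN^{6/\nu}$, then $\mathfrak R_j(N,T)\le C(N^{-2\nu-j}+N^{-2})$.

Each part matches Theorem 4.1 up to constants. The only case in which we do not determine the rate for all $T\ge C\log(2N)$ is $\kappa=1$, $\nu<1$, $j\ge1$. There we determine it for $T\ge CN^{6/\nu}$.

To illustrate, take $\nu=1$, $\kappa=2$ and a target error $\varepsilon$. The number of players needed has order $\varepsilon^{-1/2}$, $\varepsilon^{-1/3}$ and $\varepsilon^{-1/4}$ on $\mathcal G_0$, $\mathcal G_1$ and $\mathcal G_2$, respectively. In all three classes, $N+T$ must have order at least $\varepsilon^{-1/2}$. Thus rounds can replace observed players one for one, up to constants, until $N$ reaches the limit set by the type of interaction.

## 6 Conclusion

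We determined how the error of learning a finite regularized monotone GMFG depends on the number of observed players, given known transitions and exact reward reports. For Lipschitz graphons and rewards, the rate is $N^{-2}$. For positive, time-independent Lipschitz graphons and smooth rewards, it improves to $N^{-3}$ under responsiveness and to $N^{-4}$ under crowd aversion, given randomization and enough rounds. Our probing step reads rewards to polynomial precision. The optimal rates with noisy rewards or unknown transitions, and the optimal dependence on $\lambda$ and $H$, are not addressed here.

# Appendix

## A Proof of Theorem 4.1

The proof has four steps. We first describe the hard games. We then prove the terms in $N$, the term in $N+T$, and part (b).

For part (a), we bound the average loss of every deterministic learner under a fixed prior. Averaging over the random seed then covers randomized learners. It suffices to prove each of the three terms separately.

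**Step 1: The hard games.**

Set $r_1=0$ and $r_2(s,a,z)=R_s(z)$. We use three rewards:

- *Degree:* $R_1=\frac12(z(0)+z(1))$ and $R_0=0$.
- *Zero-sum:* $R_1=\frac12(1+z(0))$ and $R_0=\frac12(1-z(1))$.
- *Crowd:* $R_1=\frac34-\frac12z(1)+b(z(0)+z(1))$ and $R_0=\frac34$, where $|b|\le\frac14$.

If $p(\alpha)$ is the probability that player $\alpha$ is in state $1$ at time $2$, then $z(1)=Wp$ and $z(0)+z(1)=d$. For the first two rewards, $R_1-R_0=d/2$ does not depend on $p$, so the game is weakly monotone for every $W$. For the crowd reward, the monotonicity integral equals $-\frac12\langle p-\tilde p,W(p-\tilde p)\rangle$. That game is therefore weakly monotone when $W$ is positive semidefinite.

The zero-sum and crowd rewards are responsive, since $g_d$ has an entry that is affine in $t$ with slope $-d/2$. The crowd reward is crowd-averse, since $\langle g_d(t),\xi_1-\xi_0\rangle=b(d)-dt/2$.

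From now on, $p$ denotes the equilibrium probability. It satisfies $\lambda\log\frac p{1-p}=R_1-R_0$. Hence $p\in[p_0,1-p_0]$ with $p_0=(1+e^{1/\lambda})^{-1}$, and the log-odds function is Lipschitz on this interval. Subtracting the equilibrium equations of two games gives
$$\|d-\tilde d\|\le C\|p-\tilde p\|\qquad\text{(degree or zero-sum reward)},\tag{A.1}$$
$$\big\|b(d)-\tilde b(\tilde d)-\tfrac12(W-\tilde W)p\big\|\le C\|p-\tilde p\|\qquad\text{(crowd reward)}.\tag{A.2}$$
For (A.2) we also used $\|\tilde W(p-\tilde p)\|\le\|p-\tilde p\|$.

Suppose that the learner gives the same output in both games, and that this output moves to state $1$ with probability $\hat p$. By Pinsker's inequality, the two losses satisfy
$$D+\tilde D\ge2\|p-\hat p\|^2+2\|\tilde p-\hat p\|^2\ge\|p-\tilde p\|^2.\tag{A.3}$$

Fix a nonzero smooth function $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$. For $m$ equal cells $I_k$, define $\psi_k(\alpha)=\psi(m\alpha-k+1)$ and $\chi_k(\alpha)=\psi'(m\alpha-k+1)$. Both are supported in $I_k$, and $\int\chi_k=0$.

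A function bounded by $am^{-\nu}$ whose derivative is bounded by $am^{1-\nu}$ is $\nu$-Hölder with constant $2a$. We apply this to the graphons below and, with exponent $\kappa-1$, to $b'$. It shows that all the games below satisfy Assumption 3.1 when $c_0>0$ is a small enough absolute constant.

**Step 2: The terms $N^{-2\nu-j}$ and $N^{-2\kappa}$.**

Let $m=2N$. We use four families indexed by independent uniform signs $\theta$.

(i) In $\mathcal G_0$, take the degree reward and
$$W=\tfrac12+c_0m^{-\nu}\sum_k\theta_k\big(\chi_k(\alpha)+\chi_k(\beta)\big).$$

(ii) In $\mathcal G_1$, take the zero-sum reward, signs $\theta_{kl}=\theta_{lk}$ that are independent for $k\le l$, and
$$W=\tfrac12+c_0m^{-\nu}\sum_{k,l}\theta_{kl}\psi_k(\alpha)\psi_l(\beta).$$

(iii) In $\mathcal G_2$, take the crowd reward with $b=0$ and
$$W=\tfrac12+c_0m^{-\nu}\sum_k(1+\theta_k)\psi_k(\alpha)\psi_k(\beta).$$

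(iv) In $\mathcal G_2$, take the crowd reward and $W=\frac14(1+\alpha)(1+\beta)$, so that $d(\alpha)=\frac38(1+\alpha)$. Define $b(d(\alpha))=c_0m^{-\kappa}\sum_k\theta_k\psi_k(\alpha)$, and set $b=0$ outside $[\frac38,\frac34]$.

For any population, the report of a player in $I_k$ depends on $\theta$ only through $\theta_k$, or through the row $(\theta_{kl})_l$ in (ii).

Run a deterministic learner, and let $U$ be the set of cells in which it observes no player. Then $|U|\ge m/2$. Call the signs indexed by $U$, or by $U\times U$ in (ii), *hidden*. By induction over the queries, changing the hidden signs does not change the run. Hence the hidden signs remain independent and uniform given the run.

Flipping all hidden signs is an involution $\theta\mapsto\tilde\theta$ that preserves both the prior and the output. By (A.3), $\mathbb ED\ge\frac12\mathbb E\|p-\tilde p\|^2$. We bound the right-hand side in each family.

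In (i), $d-\tilde d=2c_0m^{-\nu}\sum_{k\in U}\theta_k\chi_k$. Its squared norm is at least $cm^{-2\nu}$, and (A.1) applies.

In (ii),
$$d-\tilde d=2c_0m^{-\nu-1}\Big(\int\psi\Big)\sum_{k\in U}\psi_k\sum_{l\in U}\theta_{kl}.$$
Given the run, each inner sum has second moment $|U|$. Therefore $\mathbb E\|d-\tilde d\|^2\ge cm^{-2\nu-1}$, and (A.1) applies.

In (iii), on each cell $k\in U$,
$$|(W-\tilde W)p|=2c_0m^{-\nu}\psi_k\int\psi_kp\ge cm^{-\nu-1}\psi_k.$$
Thus $\|(W-\tilde W)p\|^2\ge cm^{-2\nu-2}$, and (A.2) applies.

In (iv), $W=\tilde W$ and $\|b(d)-\tilde b(d)\|^2\ge cm^{-2\kappa}$, and (A.2) applies.

Since the classes are nested, this proves the first two terms for every $j$.

**Step 3: The term $(N+T)^{-2\nu}$.**

Let $m=2(N+T)$. Take the crowd reward with $b=0$ and
$$W(\alpha,\beta)=f(\alpha)f(\beta),\qquad f=\tfrac34+c_0m^{-\nu}\sum_k\theta_k\psi_k,\qquad\theta\in[-1,1]^m.$$
These games lie in $\mathcal G_2$.

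The equilibrium determines $f$. Indeed, $y:=-2\lambda\log\frac p{1-p}$ equals $f\langle f,p\rangle$. So $\langle y,p\rangle=\langle f,p\rangle^2\ge p_0^2/4$ and $f=y/\sqrt{\langle y,p\rangle}$. It follows that
$$c\,m^{-2\nu-1}|\theta-\tilde\theta|^2\le\|f-\tilde f\|^2\le C\|p-\tilde p\|^2.\tag{A.4}$$

If the population moves to state $1$ with probability $p_t$ in round $t$, then the report of player $\alpha$ is determined by $f(\alpha)$ and $\langle f,p_t\rangle$. The whole run is thus determined by at most $N+T=m/2$ adaptively chosen linear functionals of $\theta$. By orthogonalizing and adding queries, we may assume that there are exactly $m/2$ of them and that they are orthonormal. Extend this query rule measurably to all $\theta\in\mathbb R^m$.

Draw $\theta$ from the standard Gaussian distribution. By induction over the queries, given the answers, $\theta$ is standard Gaussian on an affine subspace of dimension $m/2$.

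Let $E$ be the set of $\theta\in[-1,1]^m$ on which the loss is at most $c_1m^{-2\nu}$. By (A.3) and (A.4), two points of $E$ with the same answers satisfy $|\theta-\tilde\theta|^2\le Cc_1m$. Choose $c_1$ so that this is at most $\delta^2m/2$, where $e\delta^2=4^{-4}$.

Given the answers, $E$ then lies in a ball of radius $\delta\sqrt{m/2}$. Bounding the Gaussian density by its maximum and using $\Gamma(x+1)\ge(x/e)^x$, we obtain
$$\mathbb P(E)\le\frac{(\delta^2m/4)^{m/4}}{\Gamma(m/4+1)}\le(e\delta^2)^{m/4}=4^{-m}.$$
The cube has Gaussian measure at least $(2/3)^m$. Under the Gaussian prior conditioned on the cube, $E$ therefore has probability at most $(3/8)^m\le1/2$. The average loss is at least $c_1m^{-2\nu}/2$.

**Step 4: Part (b).**

Let $m=2N$, and run the learner on the crowd reward with $b=0$ and $W\equiv\frac12$. Under either hypothesis in (b), the set $U$ of unobserved cells is not random. Put $f=\sum_{k\in U}\psi_k$ and
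$$\tilde W=\tfrac12+c_0m^{-\nu}f(\alpha)f(\beta).$$
Both games lie in $\mathcal G_2$. They give identical reports, because $f$ vanishes at every observed player. Moreover,
$$\|(W-\tilde W)p\|\ge c_0p_0m^{-\nu}\|f\|\int f\ge cm^{-\nu}.$$
By (A.2) and (A.3), one of the two games has expected loss at least $cN^{-2\nu}$. ∎

## B Proof of Theorem 5.3

Let $\rho^*$ be the equilibrium population. Write $a_i=(\mathbb E\|\rho_i-\rho^*\|^2)^{1/2}$ and $\varepsilon_i=(\mathbb E\|\hat u_i-u(\rho_i)\|^2)^{1/2}$. Lemma D.1 and Minkowski's inequality give
$$a_{i+1}\le qa_i+\eta\varepsilon_i,\qquad\mathbb ED(\hat\pi)\le C(\Lambda a_\tau+\varepsilon_\tau)^2.\tag{B.1}$$
Since $\mathcal K$ is bounded, $a_0\le C$.

**Part (a).** Run Algorithm 1 with $n=N$, but replace Algorithm 2 by the following single round. Play $\rho_i$, observe the $N$ players $(k-\frac12)/N$, and give each player the report of the nearest one.

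Each $u(\rho_i)$ is $\nu$-Hölder with constant $C$, so $\varepsilon_i\le CN^{-\nu}$. Also $q^\tau\le N^{-2}$. Hence (B.1) gives $D\le CN^{-2\nu}$ after $\tau+1\le C\log(2N)$ rounds. Neither this argument nor Lemma D.1 uses $W\ge w$ or the equality of the graphons at different times.

**Parts (b) and (c).** Put $\varepsilon=n^{-\nu-j/2}+n^{-\kappa}+m^{-\nu}$. Every exponent here is at most $2$. Proposition 5.2, applied conditionally on $\rho_i$, therefore gives $\varepsilon_i\le Cq^{-(\tau-i)/2}\varepsilon$. Since $q^\tau\le n^{-2}\le\varepsilon$,
$$a_\tau\le Cq^\tau+C\sum_{i<\tau}q^{\tau-1-i}q^{-(\tau-i)/2}\varepsilon\le C\varepsilon.$$
Thus $\mathbb ED\le C\varepsilon^2$.

Summing the geometric schedules shows that, for some constant $C_1$, Algorithm 1 observes at most $C_1n$ players. It uses at most $C_1m$ rounds if $\kappa>1$, and at most $C_1m^6$ rounds if $\kappa=1$.

Take $n=\lfloor N/C_1\rfloor$. If $n=0$, output the uniform policy, whose loss is at most $H\log|\mathcal A|$. Otherwise:

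- For (b) with $T\ge N$, take $m=\lfloor T/C_1\rfloor$.
- For (b) with $T<N$, use part (a) and $N^{-2\nu}\le4(N+T)^{-2\nu}$.
- For (c), take $m=\lceil n^{1/\nu}\rceil$. ∎

## C Proofs of Propositions 5.1 and 5.2

### C.1 Proof of Proposition 5.1

Suppose that the compact self-adjoint operator $W$ has an eigenvalue $-\vartheta<0$ with eigenfunction $f$. Since $f=-Wf/\vartheta$, this function is bounded, and we scale it so that $|f|\le\frac12$.

Compare the populations $\rho(\beta)=\xi_{1/2+f(\beta)}$ and $\tilde\rho\equiv\xi_{1/2}$. Write $\varphi_d(t)=\langle g_d(t),\xi_1-\xi_0\rangle$. By (1),
$$\langle u(\rho)-u(\tilde\rho),\rho-\tilde\rho\rangle=\int_0^1f(\alpha)\Big[\varphi_{d(\alpha)}\Big(\frac12-\frac{\vartheta f(\alpha)}{d(\alpha)}\Big)-\varphi_{d(\alpha)}\Big(\frac12\Big)\Big]d\alpha.$$
Each $\varphi_d$ is strictly decreasing, so the integrand is positive wherever $f\neq0$. This contradicts (2).

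Hence the operator is positive semidefinite. Since $W$ is continuous, approximating point masses shows that every matrix $(W(\alpha_k,\alpha_l))_{k,l}$ is positive semidefinite too. ∎

### C.2 Proof of Proposition 5.2

We first recover the rows, then estimate every player's neighborhood, and finally estimate the rewards.

**Step 1: Recovering the rows.**

Let $\zeta=m^{-6}/4$ and $\bar W_{kl}=W(c_k,c_l)/d_k\in[w,1/w]$. Fix $\delta\le w/m$. Let the players within distance $\delta/2$ of $c_l$ play $\xi_1$, and let all others play $\xi_0$. By (1), player $c_k$ reports $g(t_{kl})$, where $g=g_{d_k}$ and
$$t_{kl}=\frac1{d_k}\int_{c_l-\delta/2}^{c_l+\delta/2}W(c_k,\beta)\,d\beta=\delta\big(\bar W_{kl}+O(\delta^\nu)\big)\in[0,\delta/w].$$
This takes $m$ rounds. When the whole population plays $\xi_t$, the same player reports $g(t)$, and we use this for calibration.

If $\kappa>1$, we calibrate at $t=0$ and $t=\delta$. We have $|g(t)-g(0)|=t\big(|g'(0)|+O(t^{\kappa-1})\big)$, and responsiveness gives $|g'(0)|\ge\gamma$. Therefore
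$$\frac{|g(t_{kl})-g(0)|}{|g(\delta)-g(0)|}=\bar W_{kl}+O(\delta^\nu+\delta^{\kappa-1}).$$

If $\kappa=1$, we calibrate on a $c\zeta\delta$-net of $[0,\delta/w]$, which takes $C/\zeta$ rounds. Choose the net point $\hat t$ whose report is nearest to $g(t_{kl})$. Responsiveness and the Lipschitz bound give $\gamma|\hat t-t_{kl}|\le Cc\zeta\delta$, so $\hat t/\delta$ estimates $\bar W_{kl}$.

In both cases, taking $\delta$ and $c$ small enough gives $\bar W_{kl}$ to within any fixed multiple of $\zeta$, for all $k\in O$ and $l\in[m]$. Since $1\in O$, symmetry of $W$ gives
$$\frac{\bar W_{1k}}{\bar W_{k1}}=\frac{d_k}{d_1},\qquad\text{and hence}\qquad V_{kl}=\frac{\bar W_{kl}\bar W_{1k}}{\bar W_{k1}}.$$
All factors lie in $[w,1/w]$, so the rows of $V$ indexed by $O$ are recovered to accuracy $\zeta$.

**Step 2: Estimating the neighborhoods.**

We first check that errors of size $\zeta$ in the rows are harmless. They change (4) by at most $C\zeta$.

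For (5), the matrix $V$ is positive semidefinite by Proposition 5.1, and $\omega\ge1/n$. So $(V_{OO}+\omega I)^{-1}$ has operator norm at most $n$. The perturbation of $V_{OO}$ has operator norm at most $2n\zeta\le1/(2n)$, and $|V_{Ok}|\le C\sqrt n$. By the resolvent identity, each $\hat V_{kl}$ changes by at most $Cn^4\zeta\le C/m$.

Let $\bar\xi_k=(W\rho)(c_k)/d_k\in\mathcal K$. Hölder continuity gives
$$(V\mathbf 1)_k=e_k+O(m^{-\nu}),\qquad(Vx)_k=e_k\bar\xi_k+O(m^{-\nu}).$$
Apply Lemma D.2 to $\mathbf 1$ and to each of the $|\mathcal X|$ coordinates of $x$. Clipping and projection do not increase the errors, and $\hat e_k,e_k\ge w$. With $\Delta_k=|\hat e_k-e_k|$, we obtain
$$\mathbb E\,\frac1m\sum_k\big(\Delta_k^2+|\hat\xi_k-\bar\xi_k|^2\big)\le C\big(n^{-2\nu-j}+m^{-2\nu}\big).\tag{C.1}$$

**Step 3: Estimating the rewards.**

Condition on the outcome of Step 2, and define $f_k(e)=F(d_1e,\hat\xi_k)$ for $e\in[0,1/d_1]$. When the whole population plays $\hat\xi_k$, player $c_l$ reports $f_k(e_l)$.

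Fix a group $B$ and its first draw $Y$. Let $v_k=f_k'(e_Y)$ if $\kappa>1$, and let $v_k=0$ if $\kappa=1$. For $k,l\in B$, put
$$R_{kl}=f_k(e_l)-f_k(e_Y)-v_k(\hat e_l-\hat e_Y).$$
Assumption 3.1 gives $|R_{kl}|\le C(|e_l-e_Y|^\kappa+\Delta_l+\Delta_Y)$. Within the group, $|e_l-e_Y|\le C/n+\Delta_l+\Delta_Y$, and all these quantities are bounded. Therefore
$$|R_{kl}|\le b_l:=C\big(n^{-\kappa}+\Delta_l+\Delta_Y\big).$$

Let $\hat u_k$ be the output on $I_k$, and let $Z=\sum_{l\in B}(\hat e_l-\hat e_Y)^2$. If $Z=0$, then $\hat u_k-f_k(e_k)=-R_{kk}$. Otherwise,
$$\hat u_k-f_k(e_k)=-R_{kk}+\frac{\hat e_k-\hat e_Y}{\hat e_{Y'}-\hat e_Y}R_{kY'},$$
so that
$$\sum_{k\in B}|\hat u_k-f_k(e_k)|^2\le2\sum_{k\in B}b_k^2+\frac{2Z\,b_{Y'}^2}{(\hat e_{Y'}-\hat e_Y)^2}.$$
Since $\mathbb P(Y'=l\mid Y)=(\hat e_l-\hat e_Y)^2/Z$, the expectation over $Y'$ is at most $4\sum_{l\in B}b_l^2$. This bound also holds when $Z=0$. Averaging over the uniform index $Y$ and summing over the groups yields
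$$\mathbb E\,\frac1m\sum_k|\hat u_k-f_k(e_k)|^2\le C\Big(n^{-2\kappa}+\frac1m\sum_k\Delta_k^2\Big).\tag{C.2}$$

Finally, $f_k(e_k)=F(d_k,\hat\xi_k)$ and $u(\rho)(c_k)=F(d_k,\bar\xi_k)$. So for $\alpha\in I_k$,
$$|f_k(e_k)-u(\rho)(\alpha)|\le C\big(|\hat\xi_k-\bar\xi_k|+m^{-\nu}\big).$$
Together with (C.1) and (C.2), this proves the error bound.

Probing observes at most $2n$ players and replay observes at most $2n$ more. Each of these two stages takes $m$ rounds. Calibration takes $2$ further rounds if $\kappa>1$, and at most $Cm^6$ if $\kappa=1$. ∎

## D Supporting Lemmas

**Lemma D.1.** Every weakly monotone game with $L$-Lipschitz rewards has a unique equilibrium population $\rho^*$, up to null sets. For every population $\rho$ and every $\hat u\in L^2([0,1];\mathbb R^{\mathcal X})$,
$$\|\operatorname{prox}(\rho+\eta\hat u)-\rho^*\|\le q\|\rho-\rho^*\|+\eta\|\hat u-u(\rho)\|,$$
$$D(\pi[\hat u])\le\frac H{\lambda^2}\big(\Lambda\|\rho-\rho^*\|+\|\hat u-u(\rho)\|\big)^2.$$

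*Proof.* The regularized return of $\xi$ under the table $v$ is $J_v(\xi)=\langle v,\xi\rangle-\lambda\Psi(\xi)$. The soft Bellman equations give $\lambda\log\pi[v]_h(a|s)=Q_h(s,a)-V_h(s)$, where $Q_h$ and $V_h$ are the optimal regularized value functions. Take expectations under a policy $\pi$ with occupancy measure $\xi$ and telescope. This gives the standard identity
$$J_v(\xi[v])-J_v(\xi)=\lambda\,\mathrm{KL}(\pi\|\pi[v]).$$
Adding this identity for two tables $v,v'$ gives
$$\langle v-v',\xi[v]-\xi[v']\rangle=\lambda\,\mathrm{KL}(\pi[v]\|\pi[v'])+\lambda\,\mathrm{KL}(\pi[v']\|\pi[v])\ge\sigma|\xi[v]-\xi[v']|^2.\tag{D.1}$$
The inequality is Pinsker's, applied to the trajectory laws and their $H$ marginals. By Cauchy–Schwarz, $|\xi[v]-\xi[v']|\le|v-v'|/\sigma$, and therefore
$$\mathrm{KL}(\pi[v]\|\pi[v'])\le H\lambda^{-2}|v-v'|^2.\tag{D.2}$$

The function $\Psi$ is convex, so $x=\operatorname{prox}(y)$ if and only if $x=\xi[(y-x)/\eta]$. By (D.1), $\operatorname{prox}$ is $(1+\eta\sigma)^{-1}$-Lipschitz. The same characterization shows that the equilibrium populations are exactly the fixed points of $\rho\mapsto\operatorname{prox}(\rho+\eta u(\rho))$.

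The map $u$ is $\Lambda$-Lipschitz in $L^2$. By (2), the map $\rho\mapsto\rho+\eta u(\rho)$ is then $\sqrt{1+\eta^2\Lambda^2}$-Lipschitz. So the fixed-point map is a contraction with factor
$$\frac{\sqrt{1+\eta^2\Lambda^2}}{1+\eta\sigma}=q.$$
This proves existence, uniqueness and the first inequality. The second follows from (D.2), since $\pi^*=\pi[u(\rho^*)]$. ∎

**Lemma D.2.** Let $V$ be a symmetric matrix satisfying (3). Fix $x\in\mathbb R^m$, and write $\|x\|_m^2=\frac1m\sum_kx_k^2$.

(a) The estimator (4) satisfies $\mathbb E\|\widehat{Vx}-Vx\|_m^2\le\omega^2\|x\|_m^2/n$.

(b) If $V$ is positive semidefinite, the estimator (5) satisfies $\mathbb E\|\widehat{Vx}-Vx\|_m^2\le343\,\omega^2\|x\|_m^2/n^2$.

*Proof.* (a) The estimator is unbiased because $V$ is symmetric. Each of its $n$ independent summands has second moment at most $\omega^2\|x\|_m^2$.

(b) Write $V_{kl}=\phi_k^\top\phi_l$. By (3), $|\phi_k-\phi_{k^\circ}|^2\le2\omega$. Let $G$ be the set of first indices of the blocks, and draw one additional independent uniform index $X_{n+1}$. Define
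$$A_i=\omega I+\sum_{k\in G}\phi_k\phi_k^\top+\sum_{l=1}^i\phi_{X_l}\phi_{X_l}^\top,\qquad0\le i\le n+1.$$
Since $A_i\succeq\phi_{k^\circ}\phi_{k^\circ}^\top$ and $A_i\succeq\omega I$, for every $k$ we have
$$\phi_k^\top A_i^{-1}\phi_k\le2\phi_{k^\circ}^\top A_i^{-1}\phi_{k^\circ}+2|\phi_k-\phi_{k^\circ}|^2/\omega\le6.\tag{D.3}$$

The Woodbury identity gives $V_{kl}-\hat V_{kl}=\omega\,\phi_k^\top A_n^{-1}\phi_l$. Set $v=\frac1m\sum_lx_l\phi_l$; if $v=0$, the error vanishes. Otherwise define
$$\mathsf q_i=v^\top A_i^{-1}v>0,\qquad\mathsf s_i=\frac1m\sum_k(\phi_k^\top A_i^{-1}v)^2.$$
The squared error equals $\omega^2\mathsf s_n$. By Cauchy–Schwarz, $\mathsf q_i^2\le\|x\|_m^2\,\mathsf s_i$.

The Sherman–Morrison formula, (D.3) and Jensen's inequality give
$$\mathbb E\mathsf q_{i+1}\le\mathbb E\mathsf q_i-\frac{\mathbb E\mathsf s_i}7\le\mathbb E\mathsf q_i-\frac{(\mathbb E\mathsf q_i)^2}{7\|x\|_m^2}.$$
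Thus $1/\mathbb E\mathsf q_i$ increases by at least $1/(7\|x\|_m^2)$ at each step, and $\mathbb E\mathsf q_{n+1}\le7\|x\|_m^2/(n+1)$.

For $\phi=\phi_{X_{n+1}}$, the same formula gives $A_n^{-1}\phi=(1+\phi^\top A_n^{-1}\phi)A_{n+1}^{-1}\phi$. By (D.3) and the exchangeability of $X_1,\dots,X_{n+1}$,
$$\mathbb E\mathsf s_n=\mathbb E(\phi^\top A_n^{-1}v)^2\le\frac{49}{n+1}\,\mathbb E\sum_{l=1}^{n+1}\big(\phi_{X_l}^\top A_{n+1}^{-1}v\big)^2\le\frac{49}{n+1}\,\mathbb E\mathsf q_{n+1}.$$
The last step uses $\sum_l\phi_{X_l}\phi_{X_l}^\top\preceq A_{n+1}$. Hence $\mathbb E\mathsf s_n\le343\|x\|_m^2/(n+1)^2$, which proves (b). ∎
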